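# The frequentist posterior in the tails: the price of selection and a half law for the winner's curse

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter selected through its test statistic is random even when all effects are fixed. We ask how much of its distribution can be learned in the tails of the data, where selection usually takes place. For $m$ unit-variance normal observations with arbitrary fixed means, and an unknown correlation matrix whose eigenvalues have known fixed bounds, we construct intervals that cover in finite samples after any selection based on the order statistics. Up to a small slack in the level, they exceed the oracle Bayes length by $O(\sqrt{\log m}/\log N)$ wherever the observations have intensity at least $N\ge(\log m)^2$. For $N\le m^{0.9}$, no valid method improves this order.

A different law holds at the largest observation. Suppose the observations are independent and the winner's curse, divided by some $a_m\to\infty$, has a limit law on $(0,\infty)$ with bounded support $S$. Then no valid confidence set can consistently rule out any rescaled curse in $(0,\frac12\max S)$, while one valid set rules out everything away from $S\cup[0,\frac12\max S]$. If the centered curse has a bounded exponential moment, the lower endpoint of that set also matches the oracle lower bound, up to $o_P(1)$ and a small slack in the level.

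## 1 Introduction

A screen of ten thousand genes returns a largest $z$-score of 5.4. How large is the effect of that gene? The interval $5.4\pm1.96$ ignores the selection, and the Bonferroni interval $5.4\pm4.56$ says little. A Bayesian who knew the distribution of the effects would need no correction, because conditioning on the data accounts for any selection based on them (Dawid, 1994). Empirical Bayes methods aim to inherit this immunity (Efron, 2011), but the argument for it assumes that the effects are random (Yekutieli, 2012).

Xiang, Soloff and Fithian (2022) showed how to do without that assumption in testing. The *index* of the statistic observed at a given point is random, so its hypothesis has a nontrivial probability of being null even when every effect is fixed. This gives a frequentist local false discovery rate (lfdr). It also gives their recognizable false discovery rate (RFDR), which guards against every subset that can be picked out from the order statistics.

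The same reasoning assigns a whole distribution to the selected effect, which we call the *frequentist posterior*. It depends on the unknown effects, and it is hardest to learn in the tails, where discoveries are made. How much of it can we report with a guarantee that holds for all fixed effects? We give two answers for normal means.

The first is a rate. The Bonferroni penalty $\sqrt{\log m}$ is divided by the logarithm of the expected number of observations per unit length near the selected one. The upper bound allows unknown correlations with bounded spectrum. The lower bound matches it whenever this number lies between $(\log m)^2$ and $m^{0.9}$.

The second concerns the largest of $m$ independent observations. Its error, the *winner's curse*, is often large and nearly deterministic. In that case the midpoint between the observation and its true mean is a sharp boundary. A valid procedure can rule out the values between the truth and the midpoint. None can consistently rule out a value between the midpoint and the observation, although those values are farther from the truth.

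### 1.1 Example: normally distributed effects

Let the effects be drawn once from $N(0,1)$ and then held fixed. The analyst does not know this, and must be correct for all effects. In units of $\sqrt{\log m}$, the largest observation is near $2$ and its effect is near $1$. The Bonferroni lower bound is near $2-\sqrt2\approx0.59$. The results of Section 3 give the following picture as $m\to\infty$.

| Candidate for the winner's effect, in units of $\sqrt{\log m}$ | Can it be excluded with probability tending to one? |
|---|---|
| below $1$ | yes |
| between $1$ and $1.5$ | yes |
| between $1.5$ and $2$ | no, by any valid method |
| above $2$ | yes |

In the original units, our lower bound falls short of the true effect by only $O_P(1)$. The cost of not knowing the distribution of the effects is thus paid almost entirely on the upper side.

### 1.2 Outline of the paper

Section 2 defines the frequentist posterior, constructs the intervals and determines their excess length. Section 3 treats the winner. Section 4 discusses the scope of the results. All proofs are in Appendix A.

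## 2 A frequentist posterior

Let $m\ge2$, let $\theta\in\mathbb R^m$ be fixed, and suppose

$$Z\sim N(\theta,\Sigma),\qquad \Sigma_{ii}=1,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I. \tag{1}$$

The bound $\kappa\ge1$ is known, but $\Sigma$ is not. Independence is the case $\kappa=1$. Write $Z_{(1)}<\dots<Z_{(m)}$ for the order statistics, $P_m$ for their empirical distribution, and $\theta_{[j]}$ for the mean of the observation with rank $j$. Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. The *intensity* and the *frequentist posterior* are

$$\lambda(z)=\sum_{i=1}^m\phi(z-\theta_i),\qquad \Pi(A\mid z)=\frac1{\lambda(z)}\sum_{i:\theta_i\in A}\phi(z-\theta_i).$$

When $A$ is the set of null values, $\Pi(A\mid z)$ is the lfdr of Xiang et al. (2022, 2025). Let $w_\beta(z)$ be the length of a shortest closed interval with $\Pi(\cdot\mid z)$-probability at least $1-\beta$. This is the oracle Bayes length.

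Fix a level $\alpha\in(0,1)$ and a slack $\delta\in(0,\alpha/3)$, and put

$$L=\log(m/\delta),\qquad n(z)=\max\left\{e,\ \frac{\lambda(z)}{(\kappa L)^{3/2}}\right\}.$$

Half-lines may be open or closed, and we count $\mathbb R$ among them. The following result justifies $\Pi$ as a benchmark. Where $n$ is large, even an oracle who knows $(\theta,\Sigma)$ learns almost nothing more from the other order statistics.

**Proposition 2.1.** *In model (1) there is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le\delta$ such that, almost surely, for all $j$ and all half-lines $A$,*

$$\left|\mathbb P(\theta_{[j]}\in A\mid P_m)-\Pi(A\mid Z_{(j)})\right|\le C\,n(Z_{(j)})^{-1/3}+2\Delta,$$

*where $C$ is an absolute constant.*

The two distributions here correspond to the permutation-invariant and separable oracles of compound decision theory. Their total risks have been compared by Hannan and Robbins (1955), Greenshtein and Ritov (2009), and Liang and Han (2025). Selection requires a comparison at every observation at once.

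### 2.1 Recognizable coverage

Let $C_1,\dots,C_m$ be intervals computed from $P_m$. By analogy with the RFDR, define the *recognizable false coverage rate*

$$\mathrm{RFCR}=\mathbb E\left[\max_j\ \mathbb P(\theta_{[j]}\notin C_j\mid P_m)\right].$$

This is the largest miscoverage probability over all rules that choose one rank by looking at the order statistics. It also bounds the false coverage rate (Benjamini and Yekutieli, 2005) of any set of ranks chosen in that way. The rule need not be declared.

Empirical Bayes intervals have mostly been studied under other criteria. Qiu and Hwang (2007) treat selected means under parametric priors. Armstrong et al. (2022) control average coverage, including over a fixed selection window. Xie (2026) develops nonparametric intervals for random effects.

Our construction starts from a confidence set for the distribution of the effects, as in the $F$-localization of Ignatiadis and Wager (2022). For a measure $\nu$ on $\mathbb R$ of mass $m$ and an interval $I$, let

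$$\Lambda_\nu(A,I)=\int_A\int_I\phi(x-t)\,dx\,\nu(dt),\qquad R(I)=\#\{i:Z_i\in I\}.$$

Set $b=\sqrt{\kappa\log(12m^3/\delta)}+\sqrt2$ and $q=\sqrt{2\log(6m/\delta)}$, and define

$$\mathcal M=\left\{\nu:\ \left|\sqrt{R(I)}-\sqrt{\Lambda_\nu(\mathbb R,I)}\right|\le b\ \text{ for all intervals } I\right\}.$$

With $I=[z-h,z+h]$, put

$$B_\nu(A,z,h)=\frac{(\sqrt{\Lambda_\nu(A,I)}+b)^2}{R(I)}+3\sqrt\kappa\,qh,\qquad U_j(A)=\inf_{h>0}\sup_{\nu\in\mathcal M}B_\nu(A,Z_{(j)},h).$$

An empty supremum is zero, and we set $U_j(\emptyset)=0$. The first term of $B_\nu$ bounds the fraction of observations in the window whose means lie in $A$. The second bounds how much one observation can differ from its neighbors.

Let $[l_j,u_j]$ be a shortest interval with endpoints in $m^{-1}\mathbb Z\cup\{\pm\infty\}$ such that

$$U_j((-\infty,l_j))+U_j((u_j,\infty))\le\alpha-3\delta, \tag{2}$$

with ties broken by a fixed enumeration. We report

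$$C_j=[l_j,u_j]\cap[Z_{(j)}-q,\ Z_{(j)}+q]. \tag{3}$$

Here and in Section 3, probability spaces are completed, so that suprema and projections over confidence sets are measurable.

**Theorem 2.2.** *For every $m$, $\theta$ and $\Sigma$ in model (1), the intervals (3) satisfy $\mathrm{RFCR}\le\alpha$.*

### 2.2 The price of selection

The next theorem places no condition on the means.

**Theorem 2.3.** *In model (1), with probability at least $1-\delta$, simultaneously for all $j$ and all $\varepsilon\in(0,\alpha-3\delta)$,*

$$|C_j|\le w_{\alpha-3\delta-\varepsilon}(Z_{(j)})+\frac C\varepsilon\cdot\frac{\sqrt{\log(m/\delta)}}{\log n(Z_{(j)})},$$

*where $C$ is an absolute constant.*

A remainder of this kind is necessary even for independent data and a single selection rule announced in advance.

**Theorem 2.4.** *Let $\Sigma=I$, $\alpha<1/2$ and $0<\beta<1-2\alpha$. There are $c,K,m_0>0$, depending only on $\beta$, with the following property. Suppose $m\ge m_0$ and $K\sqrt{\log m}\le N\le m^{0.9}$. Let $i_0$ index the observation closest to zero, and let $\hat C$ be any interval with $\mathbb P_\theta(\theta_{i_0}\in\hat C)\ge1-\alpha$ for all $\theta$. Then for some $\theta$, with probability at least $1-2\alpha-\beta$,*

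$$\lambda(Z_{i_0})\ge N,\qquad w_\beta(Z_{i_0})=0,\qquad |\hat C|\ge\frac{c\sqrt{\log m}}{\log(N/\sqrt{\log m})}.$$

Fix $\alpha<1/2$, $\kappa$, $\delta$ and $\varepsilon$. For $(\log m)^2\le N\le m^{0.9}$, the two theorems show that the best worst-case excess length at points of intensity at least $N$ has order

$$\frac{\sqrt{\log m}}{\log N}.$$

In particular, it vanishes if and only if $\log N/\sqrt{\log m}\to\infty$. By Proposition 2.1, polylogarithmic intensity already makes $\Pi$ the right conditional distribution. Learning its quantiles to vanishing error requires far more.

The reason for the rate is that the posterior may be spread over a range of width $\sqrt{\log m}$, while $N$ nearby observations determine about $\log N$ of its moments.

## 3 Application: inference on the winner

In this section $\Sigma=I$. Let $J$ index the largest observation, and let

$$D=Z_J-\theta_J$$

be the winner's curse. A confidence set $\hat C$ is *valid* if $\mathbb P_\theta(\theta_J\in\hat C)\ge1-\alpha$ for all $\theta\in\mathbb R^m$. It may use the labels of the observations, and it need not be an interval.

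Andrews et al. (2024) give conditional and hybrid intervals for this problem. Zrnic and Fithian (2024) adapt to the number of close competitors. A recent preprint (arXiv:2612.38403) seeks the precision of simultaneous inference over the plausible winners. Hoff and Tokdar (2025) show that conditional coverage forces infinite expected width.

Our benchmark is an oracle who knows the distribution of $D$. Its interval can have bounded length even when polynomially many observations are plausible winners. Weinstein (2021) studied related oracles for estimating $\theta_J$ and asked whether empirical Bayes rules can attain them. We consider the corresponding question for confidence sets.

### 3.1 A confidence set

We localize the means and then take a union of oracle sets, following the device of Berger and Boos (1994). For $\vartheta\in\mathbb R^m$ let $T_\vartheta(x)=\sum_i\bar\Phi(x-\vartheta_i)$, and define

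$$\mathcal T_\delta=\left\{\vartheta:\ \left|\sqrt{R((x,\infty))}-\sqrt{T_\vartheta(x)}\right|\le1+\sqrt{\log\frac{4(T_\vartheta(x)+1)^2}{\delta}}\ \text{ for all }x\right\}.$$

Choose $l(\vartheta)<u(\vartheta)$ with $\mathbb P_\vartheta(D<l(\vartheta))=\delta$ and $\mathbb P_\vartheta(D>u(\vartheta))=\alpha-3\delta$. For each $k\ge1$, split $[l(\vartheta),u(\vartheta)]$ into $2^k$ equal pieces, and delete every piece that contains $D$ with $\mathbb P_\vartheta$-probability at most $\delta4^{-k}$. Call what remains $\mathcal D(\vartheta)$, and set

$$C^*=\{Z_J-d:\ d\in\mathcal D(\vartheta),\ \vartheta\in\mathcal T_\delta\}.$$

The deleted pieces have total probability at most $\delta$, so $\mathbb P_\theta(D\notin\mathcal D(\theta))\le\alpha-\delta$. Lemma A.1 gives $\mathbb P_\theta(\theta\notin\mathcal T_\delta)\le\delta$. Hence $C^*$ is valid for every $m$.

### 3.2 The half law

Now consider a sequence $\theta=\theta^{(m)}$. Define $x^*$ by $T_\theta(x^*)=1$.

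**Theorem 3.1.** *Let $\Sigma=I$. Suppose $a=a_m\to\infty$ and $D/a$ converges in distribution to a law on $(0,\infty)$. Let $S\subset[0,\infty)$ be its support and $\bar r=\sup S$. Then $Z_J=x^*+o_P(1)$, and the following hold.*

*(a) For every sequence of valid confidence sets $\hat C$ and every $\zeta\in(0,\bar r/2)$,*

$$\liminf_{m\to\infty}\ \mathbb P_\theta(x^*-\zeta a\in\hat C)>0.$$

*(b) If $\bar r<\infty$, then*

$$\sup_{t\in C^*}\ \operatorname{dist}\left(\frac{x^*-t}a,\ S\cup[0,\bar r/2]\right)\to0\quad\text{in probability.}$$

Both parts concern the given sequence of means, and $C^*$ uses neither $a$ nor $S$. When $S=\{1\}$, the set $C^*$ is confined, up to $o_P(a)$, to the true value together with the upper half of the segment from $\theta_J$ to $Z_J$. Every valid set contains each interior point of that half with nonvanishing probability. By Fatou's lemma, its expected Lebesgue measure is at least of order $a$.

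The factor of one half comes from counting noise. A group of effects that can produce a winner with curse $ra$ contributes about $e^{ry}$ observations above $x^*-y/a$. The total count there is about $e^{\bar ry}$, with fluctuations of size $e^{\bar ry/2}$. The group becomes visible as $y$ grows when $r>\bar r/2$, and stays hidden when $r<\bar r/2$.

Under the global null the boundary is the effect size $\frac12\sqrt{2\log m}$. This is the familiar change point of the sparse detection boundary (Ingster, 1997; Donoho and Jin, 2004), and the proof of (a) uses the truncated second moment method from that literature.

### 3.3 Lower confidence bounds

When $S=\{1\}$, all the values in part (a) lie above the truth, so they do not obstruct a good lower bound. Let $D_p(\theta)$ be the $p$-quantile of $D$. The oracle lower bound at level $\alpha$ is $Z_J-D_{1-\alpha}(\theta)$.

**Theorem 3.2.** *Let $\Sigma=I$. Suppose $a\to\infty$ and $\sup_m\mathbb E_\theta e^{s|D-a|}<\infty$ for some $s>0$. Then for every $\varepsilon\in(0,\alpha-3\delta)$,*

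$$\mathbb P_\theta\left(\inf C^*\ge Z_J-D_{1-\alpha+3\delta+\varepsilon}(\theta)-\varepsilon\right)\to1.$$

*In particular, $(\theta_J-\inf C^*)_+=O_P(1)$.*

To check the example of Section 1.1, let the $\theta_i$ be drawn independently from $N(0,\tau^2)$. Given $Z$, the curse is normal with mean $Z_J/(1+\tau^2)$ and variance $\tau^2/(1+\tau^2)$. Take $a=\mathbb EZ_J/(1+\tau^2)$. Gaussian concentration of the maximum shows that $\mathbb Ee^{|D-a|}$ is bounded, so $\mathbb E_\theta e^{|D-a|}$ is bounded in probability. Theorems 3.1 and 3.2 hold along every sequence on which this quantity is at most a given constant. They therefore hold uniformly over such $\theta$, and apply with $S=\{1\}$.

## 4 Discussion

We began by asking how large a selected effect is. Where observations are plentiful, a frequentist can report nearly the oracle Bayes interval, whatever rule was applied to the order statistics. At the winner, under the conditions of Theorem 3.2, the oracle's lower bound is still attainable, but its upper bound is not.

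### 4.1 Testing

Let $\Theta_0$ be any set of null values, and reject at rank $j$ when $C_j\cap\Theta_0=\emptyset$. A false rejection is then a miscoverage, so Theorem 2.2 gives $\mathrm{RFDR}\le\alpha$ in model (1). This covers composite nulls, both tails at once, and Gaussian dependence with known spectral bounds. We make no claim that this test is as powerful as the Support Line procedure analyzed by Xiang et al. (2022) in the settings where that procedure applies.

### 4.2 Limitations

The guarantees do not cover a unit chosen by its name or covariates, and they rely on normal errors with known variances. The constants have not been tuned for moderate $m$, and we give no efficient algorithm for $C^*$.

Theorems 2.3 and 2.4 leave a gap of at most order $\log\log m$ for intensities between $\sqrt{\log m}$ and $(\log m)^2$. Theorem 3.1 does not identify the smallest possible inclusion probabilities, or what happens at the midpoint itself. Its extension to dependent observations is open.

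## A Proofs

Let $\mu=\sum_i\delta_{\theta_i}$ and $V(A,I)=\#\{i:\theta_i\in A,\ Z_i\in I\}$. Let $E$ be the event that

- $|\sqrt{V(A,I)}-\sqrt{\Lambda_\mu(A,I)}|\le b$ for all half-lines $A$ and intervals $I$;
- $\|Z-\theta\|_\infty\le q$ and $\|\Sigma^{-1}(Z-\theta)\|_\infty\le\sqrt\kappa\,q$.

Put $\Delta=\mathbb P(E^c\mid P_m)$. Lemma A.1 gives $\mathbb E\Delta\le\delta$. On $E$ we have $\mu\in\mathcal M$. Since $\mathcal M$ depends only on $P_m$, it follows that $\Delta=1$ whenever $\mu\notin\mathcal M$. We write $\lambda_\nu$ and $\Pi_\nu$ for the intensity and posterior with $\nu$ in place of $\mu$.

**Proof of Proposition 2.1.** The claim is trivial if $\mu\notin\mathcal M$ or if $n(Z_{(j)})$ is below an absolute constant. Otherwise Lemmas A.2 and A.3 give

$$\mathbb P(\theta_{[j]}\in A\mid P_m)\le\Pi(A\mid Z_{(j)})+Cn(Z_{(j)})^{-1/3}+2\Delta.$$

Applying this to $A^c$ gives the other direction. □

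**Proof of Theorem 2.2.** For every half-line $A$,

$$\mathbb P(\theta_{[j]}\in A,\ E\mid P_m)\le U_j(A)+\Delta.$$

This follows from Lemma A.2 if $\mu\in\mathcal M$, and otherwise the left side is zero. On $E$, miscoverage requires $\theta_{[j]}<l_j$ or $\theta_{[j]}>u_j$. Thus (2) gives

$$\max_j\mathbb P(\theta_{[j]}\notin C_j\mid P_m)\le\alpha-3\delta+3\Delta.$$

Take expectations. □

**Proof of Theorem 2.3.** Work on $E$, and put $z=Z_{(j)}$ and $\ell=\log n(z)$. Let $C_1$ be a large absolute constant. If $\varepsilon\ell\le C_1$, the bound $|C_j|\le2q\le C\sqrt L$ suffices.

Otherwise take $K=\varepsilon\ell/C_1\ge1$ and $r=3\sqrt L/K$. Write $A^r$ for the open $r$-neighborhood of $A$. By Lemmas A.3 and A.4, every half-line satisfies

$$U_j(A)\le\Pi(A^r\mid z)+Ce^{-\ell/3}+CK/\ell\le\Pi(A^r\mid z)+\varepsilon/2.$$

Take an interval attaining $w_{\alpha-3\delta-\varepsilon}(z)$, extend it by $r$ on each side, and round outward to the grid. The result satisfies (2). Hence $|C_j|\le w_{\alpha-3\delta-\varepsilon}(z)+2r+2/m$. Since $\ell\le m$, this proves the theorem. □

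**Proof of Theorem 2.4.** We construct two priors whose posteriors near zero have matching moments. The duality argument follows Lepski et al. (1999).

*The priors.* Put $\gamma=\beta/40$, $N'=10N$, $Q=N/\sqrt{\log m}$ and $k=\lceil\log Q\rceil$. Define $s>0$ by $me^{-s^2/2}=\gamma N'$. For large $m$ we have $0.2\log m\le s^2\le2\log m$. Let $h=\gamma s/(16k)$.

If $p$ is a polynomial of degree at most $k$, bounded by one on $[-s/8,s/8]$, Bernstein's inequality gives $|p'|\le16k/s$ on $[0,h]$. Thus $|p(h)-p(0)|\le\gamma$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[-s/8,s/8]$, of total variation at most $\gamma$, with $\int p\,d\sigma=p(h)-p(0)$ for all $p$ of degree at most $k$. The measures

$$\pi_0=\delta_0+\sigma_+,\qquad\pi_1=\delta_h+\sigma_-$$

therefore have the same moments of orders $0,\dots,k$. For $v\in\{0,1\}$ let

$$\mu_v(dt)=N'e^{t^2/2}\pi_v(dt)+\tfrac12m_v(\delta_s+\delta_{-s})(dt),$$

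where $m_v$ makes the total mass $m$. The first term has mass at most $2N'm^{1/64}=o(m)$, so $m/2\le m_v\le m$. Under $\mathbb P_v$, draw the $\theta_i$ independently from $\mu_v/m$.

*The data cannot distinguish them.* Let $\Psi(x)=\int e^{xt}\,d(\pi_0-\pi_1)(t)$. Moment matching gives

$$|\Psi(x)|\le3\sum_{i>k}\frac{(s|x|/8)^i}{i!}\le3\cdot2^{-k}e^{s|x|/4}.$$

Put $f=N'\phi\Psi$, and let $g(x)=\phi(x)e^{-s^2/2}\cosh(sx)$, a probability density. Then $\lambda_{\mu_0}-\lambda_{\mu_1}=f-(\int f)g$ and $\lambda_{\mu_1}\ge mg/2$. Hence

$$\int\frac{(\lambda_{\mu_0}-\lambda_{\mu_1})^2}{\lambda_{\mu_1}}\le\frac2m\int\frac{f^2}g=\frac{2N'}\gamma\int\frac{\phi(x)\Psi(x)^2}{\cosh(sx)}\,dx\le\frac{72N'4^{-k}}{\gamma s}\le C_\gamma Q^{1-\log4}.$$

The left side is $m$ times the $\chi^2$ divergence for one observation. For $K$ large, the two laws of $Z$ are therefore within $\gamma$ in total variation.

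*The interval must be long.* Let $t_0=0$ and $t_1=h$. For $|x|\le1/s$, the posterior under $\mu_v$ puts mass at most

$$\gamma(e^{1/8}+\cosh1)e^{1/16}\le3\gamma$$

outside $\{t_v\}$. The expected number of observations in this window is at least a constant times $Q$. So for $K$ large, $\mathbb P_v(|Z_{i_0}|>1/s)\le\gamma$. Averaging the coverage guarantee over $\theta$ now gives $\mathbb P_v(t_v\notin\hat C)\le\alpha+4\gamma$. Consequently

$$\mathbb P_0(|\hat C|\ge h)\ge1-2\alpha-9\gamma.$$

*The oracle interval is a point.* Under $\mathbb P_0$, the number of zero means has expectation at least $N'$, and $\sum_{i:\theta_i\ne0}e^{-\theta_i^2/2}$ has expectation at most $2\gamma N'$. Both are sums of independent terms in $[0,1]$. For large $m$, Chebyshev's inequality shows that with probability at least $1-\gamma$ the first is at least $N'/2$ and the second is at most $3\gamma N'$. On that event, for $|x|\le1/s$,

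$$\lambda(x)\ge N'\phi(1)/2\ge N,\qquad\Pi(\{0\}^c\mid x)\le6e\gamma\le\beta.$$

All three conclusions thus hold with $\mathbb P_0$-probability at least $1-2\alpha-11\gamma$. Some fixed $\theta$ attains at least this probability. □

For the remaining proofs we use the standard bounds $d_+\le\phi(d)/\bar\Phi(d)\le d_++1$, and the fact that $\phi(d)/\bar\Phi(d)-d\to0$ as $d\to\infty$. The bounds imply

$$\bar\Phi(d+u)=\bar\Phi(d)\,e^{-ud_++O(|u|)}\qquad(d\in\mathbb R,\ |u|\le1), \tag{4}$$

$$\bar\Phi(d+u)\le\bar\Phi(d)\,e^{-ud-u^2/2}\qquad(d,u\ge0). \tag{5}$$

Write $d_i=x^*-\theta_i$ and $r_i=d_i/a$, and define the probability measure $\rho_m=\sum_i\bar\Phi(d_i)\delta_{r_i}$.

**Proof of Theorem 3.1.** Lemma A.5 gives $Z_J=x^*+o_P(1)$. It suffices to prove (a) and (b) along a further subsequence of any given subsequence. We may therefore assume that $\rho_m\Rightarrow\rho$, with $\rho$ as in that lemma.

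*Part (a).* Let $t=x^*-\zeta a$. Choose $2\zeta<\zeta_1<\zeta_2<\infty$ with $\rho((\zeta_1,\zeta_2))>0$. Let $G=\{i:\zeta_1<r_i<\zeta_2\}$ and $p_m=\sum_{i\in G}\bar\Phi(d_i)$, so that $\liminf p_m>0$.

Form a random vector $\vartheta$ from $\theta$ by moving each coordinate $i\in G$ to $t$, independently, with probability

$$\gamma_i=\frac{M\,\bar\Phi(d_i)}{p_m\,\bar\Phi(\zeta a)}.$$

Here $M$ is a constant, and $\max_i\gamma_i\to0$. Let $\mathbb P'$ be the resulting joint law of $(\vartheta,Z)$, and put $\varepsilon=(1-\alpha)/4$.

Choose $y>0$ with $\int e^{-ry}d\rho<\varepsilon$. For large $m$, the probability that some unmoved observation exceeds $x^*+y/a$ is below $\varepsilon$. By (4), the probability that no moved observation exceeds this point is at most $\exp(-Me^{-\zeta y})+o(1)$. Choose $M$ to make this less than $\varepsilon$.

Next choose $K$ with $Me^{-\zeta K}+\int e^{-rK}d\rho<\varepsilon$. Then $H=\{Z_J\le x^*+K/a\}$ satisfies $\mathbb P'(H^c)<\varepsilon$ for large $m$. Since $\hat C$ is valid for each value of $\vartheta$,

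$$\mathbb P'(t\in\hat C,\ H)\ge1-\alpha-3\varepsilon=\varepsilon. \tag{6}$$

Under $\mathbb P'$ the observations are independent, and for $i\in G$ the density of $Z_i$ is $(1-\gamma_i)\phi(\cdot-\theta_i)+\gamma_i\phi(\cdot-t)$. Let $\mathcal L$ be their likelihood ratio with respect to $\mathbb P_\theta$. Expanding each square gives

$$\log\mathbb E_\theta[\mathcal L^21_H]\le\sum_{i\in G}\gamma_i^2\int_{-\infty}^{K/a}\frac{\phi(\zeta a+v)^2}{\phi(d_i+v)}\,dv.$$

The integrand is at most $\phi(\zeta a)^2\phi(d_i)^{-1}e^{(r_i-2\zeta)av}$. Since $r_i>\zeta_1>2\zeta$, the right side is at most

$$\frac{M^2e^{\zeta_2K}}{p_m^2(\zeta_1-2\zeta)a}\left(\frac{\phi(\zeta a)}{\bar\Phi(\zeta a)}\right)^2\sum_{i\in G}\frac{\bar\Phi(d_i)^2}{\phi(d_i)}\le\frac{M^2e^{\zeta_2K}(\zeta a+1)^2}{p_m(\zeta_1-2\zeta)\zeta_1a^2}=O(1).$$

By (6) and Cauchy–Schwarz, $\mathbb P_\theta(t\in\hat C)\ge\varepsilon^2/\mathbb E_\theta[\mathcal L^21_H]$, which is bounded away from zero.

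*Part (b), reduction to a deterministic class.* Let $0<\delta'\le\delta$ be arbitrary. With probability at least $1-\delta'$ we have $\theta\in\mathcal T_{\delta'}$. On this event, for any $\vartheta\in\mathcal T_\delta$, the triangle inequality first gives $T_\vartheta\le C(1+T_\theta)$ and then

$$|T_\vartheta(x)-T_\theta(x)|\le C\sqrt{(1+T_\theta(x))\log(2+T_\theta(x))}\quad\text{for all }x. \tag{7}$$

The constant depends only on $\delta'$. Put $S^*=S\cup[0,\bar r/2]$. It is enough to show that every deterministic sequence $\vartheta$ satisfying (7) has

$$\sup_{d\in\mathcal D(\vartheta)}\operatorname{dist}(d/a,S^*)\to0. \tag{8}$$

*The limit is identified above $\bar r/2$.* Let $d_i'=x^*-\vartheta_i$, $r_i'=(d_i')_+/a$ and $\rho_m'=\sum_i\bar\Phi(d_i')\delta_{r_i'}$. By (4), for each $y\ge0$,

$$T_\vartheta(x^*-y/a)=(1+o(1))\int e^{ry}d\rho_m'.$$

These quantities are bounded, by (7) and Lemma A.5. So along a subsequence there is a finite measure $\rho'$ with $e^{ry}\rho_m'\Rightarrow e^{ry}\rho'$ for every $y\ge0$. Taking limits in (7),

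$$\left|\int e^{ry}\,d(\rho'-\rho)\right|\le C\sqrt{1+y}\;e^{\bar ry/2}\qquad(y\ge0). \tag{9}$$

In particular $\int e^{ry}d\rho'=O(e^{\bar ry})$, so $\rho'$ is supported in $[0,\bar r]$.

Fix $s>\bar r/2$. The function $f(w)=\int e^{(r-s)w}d(\rho'-\rho)$ is entire and of exponential type. It is bounded on the imaginary axis and, by (9), on the positive real axis. The Phragmén–Lindelöf principle, applied in two quadrants, shows that it is bounded on the right half-plane.

Write $f=f_1+f_2$, splitting the integral into $r\le s$ and $r>s$. Since $f_1$ is bounded on the right half-plane, so is $f_2$. But $f_2$ is also bounded on the left half-plane and tends to zero along the negative real axis. Liouville's theorem gives $f_2=0$, and uniqueness of Fourier transforms gives $\rho'=\rho$ on $(s,\infty)$. Thus $\rho'=\rho$ on $(\bar r/2,\infty)$, and $\rho'$ is supported in $S^*$.

*The curse under $\vartheta$.* Let $B=\{r:\operatorname{dist}(r,S^*)\ge\varepsilon\}$. For every $K>0$,

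$$\mathbb P_\vartheta(r_J'\in B)\le e^{-T_\vartheta(x^*-K/a)}+(1+o(1))\int_Be^{Kr}d\rho_m'.$$

The second term tends to zero. The first tends to $\exp(-\int e^{Kr}d\rho')$, which vanishes as $K\to\infty$. Hence $\mathbb P_\vartheta(r_J'\in B)\to0$.

Similarly, with $\xi$ standard normal,

$$\mathbb P_\vartheta(|D-ar_J'|>M)\le e^{-T_\vartheta(x^*-K/a)}+T_\vartheta(x^*-K/a)\sup_d\mathbb P\big(|\xi-d_+|>M\mid\xi>d-K/a\big).$$

The supremum vanishes as $M\to\infty$, uniformly for $a\ge K$. For a nonnegative threshold this follows from (5), and for a negative one the conditional density is at most $2\phi$. Therefore $D-ar_J'=O_P(1)$, and $\mathbb P_\vartheta(\operatorname{dist}(D/a,S^*)\ge\varepsilon)\to0$ for every $\varepsilon>0$.

It follows that eventually $[l(\vartheta),u(\vartheta)]\subset[-\varepsilon a,(\bar r+\varepsilon)a]$. Fix $k$ with $2^{-k}(\bar r+2\varepsilon)\le\varepsilon$. A piece at level $k$ that contains a point at distance at least $2\varepsilon a$ from $aS^*$ lies wholly at distance at least $\varepsilon a$. Its probability is eventually below $\delta4^{-k}$, so it is deleted. This proves (8). □

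**Proof of Theorem 3.2.** Assume $s\le1$. Since $D/a\to1$ in probability, Lemma A.5 applies. Let $p=\alpha-3\delta$. By the reduction in the preceding proof, it suffices to show that every sequence $\vartheta$ satisfying (7) eventually has

$$u(\vartheta)\le D_{1-p+\varepsilon}(\theta)+\varepsilon. \tag{10}$$

We may again pass to subsequences.

*The true limit.* Let $\omega_m=\sum_i\bar\Phi(d_i)\delta_{d_i-a}$. For large $m$, the event that $Z_i\in(x^*,x^*+1]$ and all other observations are at most $x^*$ has probability at least $e^{-2}(1-e^{-1/2})\bar\Phi(d_i)$, by (5) and (15) below. These events are disjoint, and on the $i$th one $|D-d_i|\le1$. Hence $\int e^{s|v|}d\omega_m$ is bounded. We may assume $\omega_m\Rightarrow\omega$, a probability measure, with convergence of moment generating functions on $(-s,s)$.

*The limit for $\vartheta$.* Put $d_i'=x^*-\vartheta_i$, $v_i=d_i'-a$ and $\omega_m'=\sum_i\bar\Phi(d_i')\delta_{v_i}$. This measure has bounded mass by (7). Fix $u\in(0,s)$. Uniformly for $d\ge a/2$,

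$$\bar\Phi(d-u)=(1+o(1))\bar\Phi(d)e^{ud-u^2/2}.$$

By (4), the terms with $d_i'<a/2$ contribute $O(e^{ua/2})$ to $T_\vartheta(x^*-u)$. Therefore

$$e^{-ua+u^2/2}\,T_\vartheta(x^*-u)=(1+o(1))\int e^{uv}d\omega_m'+o(1).$$

The same formula holds for $\theta$ and $\omega_m$. Thus $T_\theta(x^*-u)\to\infty$, and (7) makes the ratio $T_\vartheta(x^*-u)/T_\theta(x^*-u)$ tend to one. We obtain $\int e^{uv}d\omega_m'\to\int e^{uv}d\omega$ for all $u\in(0,s)$. The continuity theorem for moment generating functions gives

$$e^{sv/2}\omega_m'\Rightarrow e^{sv/2}\omega. \tag{11}$$

*The winner under $\vartheta$.* Let $B\subset[c,\infty)$ be closed, with $c$ finite. By (4), uniformly for $v_i\ge c$ and bounded $y$,

$$a^{-1}\phi(d_i'+y/a)=(1+o(1))\,\bar\Phi(d_i')\,e^{-y}(1+v_i/a)e^{-yv_i/a}.$$

Also, $(1+v/a)e^{-yv/a}e^{-sv/2}\to e^{-sv/2}$ uniformly on $v\ge c$. So (11) and (4) yield

$$\limsup_m\sum_{i:v_i\in B}a^{-1}\phi(d_i'+y/a)\le e^{-y}\omega(B),\qquad\liminf_mT_\vartheta(x^*+y/a)\ge e^{-y},$$

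and the sum is bounded uniformly for bounded $y$.

The density of $\{J=i,\ Z_J\in dx\}$ is at most $\phi(x-\vartheta_i)\exp\{-T_\vartheta(x)+\bar\Phi(x-\vartheta_i)\}$. The last term in the exponent vanishes uniformly for $v_i\ge c$ and $x=x^*+y/a$ with $|y|\le K$. Integrate over this range using the reverse Fatou lemma. Bound $y<-K$ by $e^{-T_\vartheta(x^*-K/a)}$, and $y>K$ by the expected number of exceedances with $v_i\ge c$. This gives

$$\limsup_m\mathbb P_\vartheta(v_J\in B)\le\omega(B)\int e^{-y-e^{-y}}dy+e^{-e^K}+Ce^{-K}.$$

Letting $K\to\infty$,

$$\limsup_m\mathbb P_\vartheta(v_J\in B)\le\omega(B). \tag{12}$$

Take $\vartheta=\theta$ in (12). Since $D-a=v_J+o_P(1)$ is tight, the portmanteau theorem gives $D-a\Rightarrow\omega$ under $\theta$. For general $\vartheta$ and any $\eta>0$,

$$\mathbb P_\vartheta(v_J<c,\ D>a+c+\eta)\le\sum_{i:v_i<c}\bar\Phi(a+c+\eta)\le T_\vartheta(x^*)\frac{\bar\Phi(a+c+\eta)}{\bar\Phi(a+c)}\to0.$$

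Combined with (12), this shows

$$\limsup_m\mathbb P_\vartheta(D>a+c+\eta)\le\omega([c,\infty)). \tag{13}$$

*The quantiles.* Along a subsequence, $D_{1-p+\varepsilon}(\theta)-a\to c_0$, and then $\omega((c_0,\infty))\le p-\varepsilon$. Apply (13) with $c=c_0+\varepsilon/3$ and $\eta=\varepsilon/3$. Eventually $u(\vartheta)\le a+c_0+2\varepsilon/3$, which implies (10). The last assertion of the theorem follows because $D_{1-p+\varepsilon}(\theta)-D$ is tight. □

### A.1 Technical Lemmas

**Lemma A.1.** *In model (1), $\mathbb P(E)\ge1-\delta$. If $\Sigma=I$, then also $\mathbb P_\theta(\theta\in\mathcal T_\delta)\ge1-\delta$.*

*Proof.* We use Theorem 1 of Chen et al. (2015). If $X$ is a centered Gaussian vector with unit variances and covariance at most $\kappa I$, then

$$\mathbb E\prod_if_i(X_i)\le\prod_i(\mathbb Ef_i(X_i)^\kappa)^{1/\kappa}$$

for nonnegative measurable $f_i$. Hence a count $V=V(A,I)$ with mean $\Lambda$ satisfies $\mathbb Ee^{sV/\kappa}\le\exp(\Lambda(e^s-1)/\kappa)$ for all real $s$. Chernoff's bound, with $x\log(x/\Lambda)-x+\Lambda\ge(\sqrt x-\sqrt\Lambda)^2$, gives

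$$\mathbb P(|\sqrt V-\sqrt\Lambda|>y)\le2e^{-y^2/\kappa}. \tag{14}$$

Partition $\mathbb R$ into $m$ consecutive cells, each with expected count one. There are at most $m^2$ nonempty unions of consecutive cells. Half-lines cut out at most $2m$ nonempty sets of indices. By (14), with probability at least $1-\delta/3$, all the corresponding counts satisfy the first condition of $E$ with $b-\sqrt2$ in place of $b$.

Any interval lies between two such unions, the smaller possibly empty, that differ by at most two cells. This gives the first condition for all intervals. The other two conditions each fail with probability at most $2me^{-q^2/2}=\delta/3$, since the coordinates of $\Sigma^{-1}(Z-\theta)$ have variance at most $\kappa$.

For the second claim, define $x_k$ by $T_\theta(x_k)=k$, with $x_0=\infty$ and $x_m=-\infty$. By (14), with probability at least $1-\sum_k\delta/(2k^2)\ge1-\delta$,

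$$|\sqrt{R((x_k,\infty))}-\sqrt k|\le\sqrt{\log(4k^2/\delta)}\quad\text{for all }1\le k\le m.$$

Interpolate by monotonicity, using $\sqrt k-\sqrt{k-1}\le1$. □

The next lemma uses a transposition of ranks, as in Lemma A.3 of Xiang et al. (2022). Proximity of the two observations replaces their monotonicity assumption.

**Lemma A.2.** *Almost surely, for all $j$, all $h>0$ and all half-lines $A$,*

$$\mathbb P(\theta_{[j]}\in A,\ E\mid P_m)\le B_\mu(A,Z_{(j)},h)+\Delta.$$

*Proof.* Assume $3\sqrt\kappa qh\le1$, as otherwise the claim is trivial. Given $P_m$, the $m!$ assignments of values to indices have probabilities proportional to the joint density. Let $I=[Z_{(j)}-h,Z_{(j)}+h]$, take $Z_{(r)}\in I$, and put $d=Z_{(r)}-Z_{(j)}$.

Consider an assignment in $E$ in which indices $i$ and $k$ have ranks $j$ and $r$, and write $G=\Sigma^{-1}(Z-\theta)$. Exchanging the two values changes the log density by

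$$-d(G_i-G_k)-\tfrac12d^2(e_i-e_k)^\top\Sigma^{-1}(e_i-e_k)\ge-2\sqrt\kappa qh-\kappa h^2\ge-3\sqrt\kappa qh.$$

The exchange is injective on assignments, and it moves index $i$ to rank $r$. Therefore

$$\mathbb P(\theta_{[j]}\in A,\ E\mid P_m)\le\mathbb P(\theta_{[r]}\in A\mid P_m)+3\sqrt\kappa qh.$$

Average over the $R(I)$ ranks in the window. The first term on the right becomes $\mathbb E[V(A,I)/R(I)\mid P_m]$. This ratio is at most $(\sqrt{\Lambda_\mu(A,I)}+b)^2/R(I)$ on $E$, and at most one on $E^c$. □

**Lemma A.3.** *Suppose $\mu\in\mathcal M$ and $n(x)$ exceeds a large absolute constant. Put $\eta=n(x)^{-1/3}$ and $h=\eta/\sqrt{\kappa L}$. Then for all $\nu\in\mathcal M$ and Borel sets $A$,*

$$\lambda_\nu(x)=\lambda(x)(1+O(\eta)),\qquad B_\nu(A,x,h)\le\Pi_\nu(A\mid x)+O(\eta),$$

*with absolute implied constants.*

*Proof.* Let $\nu$ have mass $m$. Wherever $\lambda_\nu(y)\ge1$,

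$$\int e^{(t-y)^2/2}\,\Pi_\nu(dt\mid y)=\frac m{\sqrt{2\pi}\,\lambda_\nu(y)}\le m.$$

Jensen's inequality gives $\int(t-y)^2\,\Pi_\nu(dt\mid y)\le2L$, a bound used by Jiang and Zhang (2009). The derivative of $\log\lambda_\nu(y)$ is the posterior mean of $t-y$. The derivative of $\Pi_\nu(A\mid y)$ is the posterior covariance of $1_A(t)$ and $t$. Both are therefore at most $\sqrt{2L}$ in absolute value wherever $\lambda_\nu\ge1$. In particular, $\log(\lambda_\nu\vee1)$ is $\sqrt{2L}$-Lipschitz.

Let $I=[x-h,x+h]$. Taking $\nu=\mu$ gives $\Lambda_\mu(\mathbb R,I)=2h\lambda(x)(1+O(\eta))$. Now $2h\lambda(x)=2\kappa L/\eta^2$ and $b^2=O(\kappa L)$. By the definition of $\mathcal M$, both $R(I)$ and $\Lambda_\nu(\mathbb R,I)$ also equal $2h\lambda(x)(1+O(\eta))$.

Hence $\lambda_\nu=\lambda(x)(1+O(\eta))$ at some point of $I$, and by the Lipschitz bound this holds throughout $I$. It follows that

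$$\Lambda_\nu(A,I)=\int_I\Pi_\nu(A\mid y)\lambda_\nu(y)\,dy=2h\lambda(x)\big(\Pi_\nu(A\mid x)+O(\eta)\big).$$

Substitute into $B_\nu$, noting that $3\sqrt\kappa qh=O(\eta)$. □

The next proof passes from moments to Lipschitz functions by polynomial approximation, as in Kong and Valiant (2017). Here the moments are exponential ones, read off from the intensity on the side of $z$ where data are plentiful.

**Lemma A.4.** *Suppose $\mu\in\mathcal M$ and $\ell=\log n(z)$ exceeds a large absolute constant. For all $\nu\in\mathcal M$, $K\ge1$ and half-lines $A$,*

$$\Pi_\nu(A\mid z)\le\Pi(A^{3\sqrt L/K}\mid z)+CK/\ell,$$

*where $C$ is an absolute constant.*

*Proof.* We may assume $K\le\ell$. Let $\mathbb E_\nu$ denote integration over $t\sim\Pi_\nu(\cdot\mid z)$, and let $\bar t=\mathbb E_\mu t$. By reflection, assume $\bar t\le z$. Put

$$W=\frac{t-\bar t}{3\sqrt L},\qquad Y=e^{-W}.$$

*Moments.* We have $\ell\le L$, $|\bar t-z|\le\sqrt{2L}$ and $|t-z|\le\sqrt L+(t-z)^2/(4\sqrt L)$. Since $\mathbb E_\mu e^{(t-z)^2/2}\le m$, Jensen's inequality gives

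$$\mathbb E_\mu e^{\ell|W|}\le e^{(1+\sqrt2)\ell/3}\,m^{\ell/(6L)}\le e^\ell.$$

Thus $\mathbb E_\mu Y^i\le e^i$ for real $i\in[0,\ell]$.

For $u=i/(3\sqrt L)\le\sqrt\ell$ and any $\nu$,

$$\lambda_\nu(z-u)=\lambda_\nu(z)\,e^{u(z-\bar t)-u^2/2}\,\mathbb E_\nu Y^i.$$

Since $\mathbb E_\mu Y^i\ge1$, this shows $\lambda(z-u)\ge e^{-\ell/2}\lambda(z)$, so $n(z-u)\ge e^{\ell/2}$. Applying Lemma A.3 at $z$ and at $z-u$ gives

$$\mathbb E_\nu Y^i=(1+O(e^{-\ell/6}))\,\mathbb E_\mu Y^i\qquad(0\le i\le\ell,\ \nu\in\mathcal M).$$

*Lipschitz functions.* Let $g:\mathbb R\to[0,1]$ be $K$-Lipschitz and constant on $[3,\infty)$. Then $G(y)=g(-\log y)$ is $e^3K$-Lipschitz on $[0,\infty)$. By Jackson's theorem, there is a polynomial $p$ of degree at most $k=\lfloor\ell/40\rfloor$ with $|p-G|\le CK/\ell$ on $[0,8]$. In particular $|p|\le C$ there.

Bernstein's growth lemma states that a polynomial of degree $k$ bounded by one on $[-1,1]$ is at most $\max_\pm|x\pm\sqrt{x^2-1}|^k$ at any complex $x$. With $x=y/4-1$, it gives $|p(y)|\le C(y/2)^k$ for $y\ge8$, and $|p|\le C3^k$ on the unit circle. By Cauchy's estimate, the absolute values of the coefficients of $p$ sum to at most $C6^k$. Hence

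$$|\mathbb E_\nu p(Y)-\mathbb E_\mu p(Y)|\le C(6e)^ke^{-\ell/6}\le Ce^{-\ell/12}.$$

For $y>8$ we have $|p(y)-G(y)|\le C4^k(y/8)^\ell$. Under either posterior, this region contributes at most $C4^k(e/8)^\ell\le Ce^{-\ell/2}$. Altogether,

$$|\mathbb E_\nu g(W)-\mathbb E_\mu g(W)|\le CK/\ell.$$

*Half-lines.* Let $w$ be the endpoint of $A$ on the $W$ scale. Take $g$ equal to one on $A$ and falling linearly to zero over a distance $1/K$. This proves the claim whenever $g$ is constant on $[3,\infty)$. Two cases remain.

If $A$ is a lower half-line with $w+1/K>3$, its neighborhood contains $\{W\le3\}$. This set has $\Pi$-probability at least $1-e^{-2\ell}$, so the claim holds.

If $A$ is an upper half-line with $w>3$, the case $w=3$ gives

$$\Pi_\nu(A\mid z)\le\Pi(W>2\mid z)+CK/\ell\le e^{-\ell}+CK/\ell.\qquad\square$$

**Lemma A.5.** *Under the assumptions of Theorem 3.1, $\min_id_i\to\infty$, $Z_J=x^*+o_P(1)$, and $(\rho_m)$ is tight. Any subsequential limit $\rho$ has support $S$ and no atom at zero. Along that subsequence,*

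$$T_\theta(x^*+y/a)\to\int e^{-ry}\,d\rho$$

*for all $y\ge0$, and for all real $y$ if $\bar r<\infty$.*

*Proof.* Let $\theta_1$ be the largest mean, and suppose $d_1\le K$ along a subsequence, with $K\ge0$. Since $T_\theta(x^*)=1$, we have $d_i\ge0$ for $i\ge2$. By (5), all these observations are at most $x^*+2$ with probability at least $1-e^{-2}$. Independently, $Z_1-\theta_1\in[K+3,K+4]$ with fixed positive probability. On both events $J=1$ and $D\le K+4$. This contradicts convergence of $D/a$ to a law on $(0,\infty)$. Thus $\min_id_i\to\infty$.

Let $F(x)=\mathbb P_\theta(Z_J\le x)$. For $x\ge\max_i\theta_i$ and any set of indices $G$, independence gives

$$e^{-2T_\theta(x)}\le F(x)\le e^{-T_\theta(x)}, \tag{15}$$

$$F(x)\sum_{i\in G}\bar\Phi(x-\theta_i)\le\mathbb P_\theta(J\in G,\ Z_J>x)\le\sum_{i\in G}\bar\Phi(x-\theta_i). \tag{16}$$

By (4), $T_\theta(x^*+\varepsilon)\to0$ and $T_\theta(x^*-\varepsilon)\to\infty$ for each $\varepsilon\in(0,1)$. So $Z_J=x^*+o_P(1)$, and $r_J$ has the same limit law as $D/a$.

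Taking $x=x^*$ in (16) gives $\rho_m(B)\le e^2\,\mathbb P_\theta(r_J\in B)$ for all Borel $B$. Hence $(\rho_m)$ is tight, and any limit $\rho$ is supported in $S$ with no atom at zero. Conversely, let $B$ be compact and disjoint from the support of $\rho$. By (4), (15) and (16) at $x=x^*-K/a$,

$$\limsup_m\mathbb P_\theta(r_J\in B)\le\exp\left(-\int e^{Kr}d\rho\right).$$

The right side vanishes as $K\to\infty$. The support of $\rho$ is therefore all of $S$.

For $y\ge0$, the stated limit follows from (4) and weak convergence. Now let $\bar r<\infty$. To handle negative arguments, it suffices to show for each $y>0$ that

$$g_m(y)=\sum_{i:r_i>\bar r+1}\bar\Phi(d_i-y/a)\to0.$$

We know that $g_m(0)\to0$. If $g_m(y)\ge c>0$ along a subsequence, choose $y_m\in[0,y]$ with $g_m(y_m)=c$. By (4),

$$T_\theta(x^*-y_m/a)\le c+(1+o(1))e^{(\bar r+1)y}.$$

Then (15) and (16) keep $\mathbb P_\theta(r_J>\bar r+1)$ bounded away from zero, a contradiction. □
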